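# Depth Helps the Bridge Penalty and Hurts Gradient Descent on Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much signal power a full width linear convolutional network of depth $L$ needs to find one informative frequency in dimension $D$ from $N$ examples. The maximum margin predictor for the network's $\ell_{2/L}$ bridge penalty needs power of order $(\log D/N)^{L-1}$. Gradient descent from Gaussian initialization needs order $(\log D)^{L-1}/N$, and below this threshold it fits the training set and predicts at chance. The two thresholds coincide at depth two and move apart with each further layer.

## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimization algorithm chooses among them. Gunasekar, Lee, Soudry and Srebro [1] showed that this choice depends on the architecture even for linear predictors. On a full width linear convolutional network of depth $L$, gradient descent approaches a stationary point of the maximum margin problem for the bridge penalty $\|\hat\beta\|_{2/L}$ on the Fourier coefficients of the predictor. Later work removed most of their convergence assumptions [2, 3, 4].

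As $L$ grows, this penalty comes closer to counting frequencies. That suggests a statistical question: *is a deeper convolutional network better at finding one informative frequency among many uninformative ones?*

We answer it for a pure tone of power $s^2$, with noise of unit power at the other frequencies. The test error drops from $1/2$ to $0$ at the following thresholds.

| Predictor | Threshold for $s^2$ |
|---|---|
| Maximum $\ell_{2/L}$ margin, $L\ge2$ | $(\log D/N)^{L-1}$ |
| Gradient descent, Gaussian initialization, $L\ge3$ | $(\log D)^{L-1}/N$ |

For $s=1$, the penalty needs $O(\log D)$ examples at every depth, while gradient descent needs order $(\log D)^{L-1}$. At depth $\log^2D$, gradient descent can miss a tone of any polynomial power from $o(D)$ examples.

Vardi, Shamir and Srebro [5] constructed particular datasets and initializations on which linear networks do not maximize the margin. For real diagonal networks started with equal coordinates, depth is known to strengthen the bias toward sparsity [6, 7, 8], and unequal initial values can change which features are selected [9]. Gaussian initialization is also known to make deep narrow linear networks slow to train [10, 11]. Our failures occur on typical data, from typical initializations, and after unlimited training. To our knowledge, no earlier result determines the test error of the limiting predictor of a convolutional network with $L\ge3$.

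We borrow two ideas from work on two-layer nonlinear networks. Cao, Chen, Belkin and Gu [12] analyzed a race between a signal and noise orthogonal to it, over a finite training period and up to polylogarithmic factors. Allen-Zhu and Li [13] used the fact that superlinear growth favors units that start large. In our problem the whole effect of a fixed depth on gradient descent lies in the logarithmic factors.

The main difficulty is specific to convolutions. Fourier coefficients are complex and their phases rotate, so the mirror flow representation used for diagonal networks (see [14]) does not exist. We replace it with an energy argument.

**Notation.** We write $\hat x$ for the unitary discrete Fourier transform and $\bar z$ for the complex conjugate. The space $\mathbb C^k$ carries the real inner product of $\mathbb R^{2k}$, and $X\cdot v=\sum_nX_nv_n$. A standard complex Gaussian has $\mathbb E|X|^2=1$. The constants $c,C>0$ depend only on $L$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $D\to\infty$.

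## 2 Linear Convolutional Networks and a Tone in Noise

**Network.** We use the architecture of [1]. It has $L-1$ circular convolutions with filters $w_1,\dots,w_{L-1}\in\mathbb R^D$, each scaled by $1/\sqrt D$, and a fully connected output layer $w_L\in\mathbb R^D$. It computes $x\mapsto\langle x,\beta\rangle$, where $\hat\beta[d]=\prod_l\hat w_l[d]$. The loss is $\mathcal L=\sum_{n=1}^Ne^{-y_n\langle x_n,\beta\rangle}$. By Lemmas 3 and 9 of [1], gradient flow moves $\hat w_l[d]$ with velocity

$$\Big(\sum_ne^{-y_n\langle x_n,\beta\rangle}y_n\hat x_n[d]\Big)\prod_{j\ne l}\overline{\hat w_j[d]}.\tag{1}$$

The associated maximum margin problem is

$$\min_\beta\|\hat\beta\|_{2/L}\quad\text{s.t.}\quad y_n\langle x_n,\beta\rangle\ge1\ \text{ for all }n.\tag{2}$$

**Data.** Examples are independent, and the label $y$ is a uniform sign. At one frequency $0<d_*<D/2$, the input has $\hat x[d_*]=ys$ with $s>0$. At the other $M=\lceil D/2\rceil-2$ frequencies in $(0,D/2)$, the coefficients are independent standard complex Gaussians, independent of $y$. The one or two purely real frequencies are left empty, and the rest are fixed by conjugate symmetry. The tone alone classifies perfectly.

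**Initialization.** Under *Gaussian initialization*, all weights are independent $\mathcal N(0,\sigma^2)$. Under *flat initialization*, $w_L=0$ and $|\hat w_l[d]|=\sigma$ for all $d$ and $l<L$. Scaled identity filters are an example.

**Outcomes.** Training *learns* if the test error tends to $0$ as training time tends to infinity. It *memorizes* if the training loss tends to $0$ and the test error tends to $1/2$.

## 3 Main Results

We let $D\to\infty$ and allow $N$, $s$ and $\sigma$ to depend on $D$. The results on training are stated for gradient flow. By Lemma 5, they also hold for gradient descent with any constant step size that is small enough for the given instance.

**Assumptions.** Except in Theorem 4:

1. The depth $L$ is fixed and $N=D^{o(1)}$.
2. $\sigma^L\ge D^{-1+\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$.

Outputs at Gaussian initialization have size $\sigma^L\sqrt D$. The second assumption therefore includes both $\sigma=1$ and the scale that gives outputs of order one. We assume nothing about the trajectory.

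**Theorem 1 (Gaussian initialization).** *Let $L\ge3$. If $Ns^2/(\log D)^{L-1}\to\infty$, then gradient flow from Gaussian initialization learns w.h.p. If $Ns^2/(\log D)^{L-1}\to0$, then it memorizes w.h.p.*

The threshold does not involve $\sigma$. The global solution of (2) depends on depth in the opposite way.

**Theorem 2 (Maximum margin).** *Let $L\ge2$ and $N\ge\log D$. The following hold w.h.p.*

- *If $s^2\ge C(\log D/N)^{L-1}$, then the solution of (2) is a multiple of the tone and has test error $0$.*
- *If $s^2\le c(\log D/N)^{L-1}$, then every solution vanishes at $d_*$ and has test error $1/2$.*

Between the two thresholds, the maximum margin predictor is perfect and the trained network predicts at chance. The additional logarithms in Theorem 1 come from the uneven spectra of random filters. Flat spectra remove them, but do not recover the gain in Theorem 2.

**Theorem 3 (Flat initialization).** *Let $L\ge3$. Gradient flow from flat initialization learns w.h.p. if $Ns^2/\log D\to\infty$, and memorizes w.h.p. if $Ns^2\to0$.*

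When the depth grows with $D$, even an overwhelming signal can be missed.

**Theorem 4 (Very deep networks).** *Let $L\ge\log^2D$, $N=o(D)$, $\sigma^2\ge2$ and $s\le D^{O(1)}$. Gradient flow from Gaussian initialization memorizes w.h.p.*

For comparison, take $s=D$. The $\ell_2$ maximum margin predictor, which fully connected linear networks select [1], then has vanishing test error from a single example.

Theorems 1 and 3 follow from Section 4, and Theorem 2 from Section 5. Theorem 4 is proved in Appendix C.

## 4 Understanding Training in the Parameter Space

Index the noise frequencies by $d=1,\dots,M$. Put

$$u_d=(\hat w_l[d]/\sigma)_l\in\mathbb C^L,\qquad b_d=\prod_lu_{d,l},\qquad X_d=(y_n\hat x_n[d])_n\in\mathbb C^N.$$

Define $u_*$ and $b_*$ in the same way at $d_*$, and let $u=(u_1,\dots,u_M)$. The $X_d$ are independent standard complex Gaussian vectors. With $\theta=1/(2\sigma^L)$,

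$$y_n\langle x_n,\beta\rangle=\frac{m_n+s\operatorname{Re}b_*}{\theta},\qquad m_n=\sum_d\operatorname{Re}(\bar X_{dn}b_d).$$

Define the soft minimum of the noise margins and the corresponding example weights:

$$m=-\theta\log\sum_ne^{-m_n/\theta},\qquad q_n=e^{(m-m_n)/\theta},\qquad z_d=X_d\cdot q.$$

From now on, $t$ is the clock that advances at rate $\sigma^{L-2}\mathcal L$ per unit of training time. Equation (1) becomes

$$u_d'=F(u_d)\,z_d,\qquad u_*'=F(u_*)\,s,\qquad F(v)_l=\prod_{j\ne l}\bar v_j.\tag{3}$$

The tone shifts all margins equally, so it does not affect $q$. In this clock, the noise and the tone evolve separately.

**One frequency.** Consider $v'=F(v)z(t)$ with $b=\prod_lv_l$. Each $|v_l|^2$ has derivative $2\operatorname{Re}(\bar zb)$. Hence, with $h=\min_l|v_l|^2$, the *gaps* $\delta_l=|v_l|^2-h$ are constant. Writing $P(h)=\prod_l(h+\delta_l)=|b|^2$, we get

$$b'=Gz,\qquad G=\|F(v)\|^2=P'(h)=:g(|b|)\ge\max\{\gamma,\ L|b|^{2-2/L}\},\tag{4}$$

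where $\gamma=P'(0)$ and the last bound is the AM–GM inequality. The function $g$ is increasing and depends only on the gaps.

At Gaussian initialization, the $|v_l|^2$ are independent unit exponentials. So $h$ is exponential with rate $L$, the $L-1$ nonzero gaps are unit exponentials, and the phase of $b$ is uniform, all independently. The product of the nonzero gaps is $\gamma$. At flat initialization, $\gamma=1$.

**The race.** By (4), the tone blows up at time $S/s$, where

$$S=\int_0^\infty\frac{dx}{g(|b_*(0)+x|)}.$$

For $L\ge3$, $S$ is almost surely positive and finite, and its law does not depend on $D$, $N$, $s$ or $\sigma$. Let $T$ be the blow-up time of the noise system.

**Lemma 5.** *Let $L\ge3$. Gradient flow learns if $sT>S$ and memorizes if $sT<S$. The same is true of gradient descent with a sufficiently small constant step size.*

**Theorem 6 (Time needed to memorize).** *Let $L\ge3$. For Gaussian initialization, w.h.p.*

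$$\frac{c\sqrt N}{(\log D)^{(L-1)/2}}\le T\le\frac{C\sqrt N}{(\log D)^{(L-1)/2}}.$$

*For flat initialization, w.h.p. $c\sqrt{N/\log D}\le T\le C\sqrt N$.*

These two statements give Theorems 1 and 3.

The exponent has a simple origin. Some noise frequencies start with size of order $\sqrt{\log D}$ in every layer and also have correlation of order $\sqrt{\log D/N}$ with the labels. Under a constant drive $z$, a frequency of size $r$ blows up in time of order $1/(|z|r^{L-2})$.

The drive is not constant, however. For a real coefficient this would not matter, because $\int db/g=\int z\,dt$ determines $b$. For a complex coefficient this integral depends on the path. No mirror potential exists either, since a Hessian on the plane that is everywhere a multiple of the identity must be constant. Moreover, a very small fluctuation of $q$ can turn the phase of a nearly exploding frequency and send it back.

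The proof of the upper bound in Appendix B has three steps.

1. Well before time $T$, the flow has spent energy at most $D^{1+o(1)}$.
2. On some initial interval of length comparable to $T$, the path $\int q\,dt$ is not much longer than its displacement.
3. Every such path with large enough displacement, even one chosen with knowledge of the data and the initialization, forces the frequencies to spend energy at least $D^{1+c}$.

## 5 Understanding Margin Maximization in Predictor Space

Problem (2) compares the cost $1/s$ of using the tone with the cost of separating the sample by noise alone:

$$Q=\min\{\|b\|_{2/L}:\ b\in\mathbb C^M,\ m_n(b)\ge1\text{ for all }n\}.$$

**Lemma 7.** *Let $L\ge2$ and $K=N/\log D\ge1$. Then w.h.p. $cK^{(L-1)/2}\le Q\le CK^{(L-1)/2}$.*

The lemma is proved in Appendix D. To deduce Theorem 2, let $p=2/L$. Up to scaling, (2) minimizes $|b_*|^p+\|b\|_p^p$ subject to $s\operatorname{Re}b_*+m_n(b)\ge1$. Given $a=s\operatorname{Re}b_*$, the least cost is

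$$(|a|/s)^p+\big((1-a)_+Q\big)^p.$$

Its minimum lies in $[0,1]$, where it is concave. The unique minimizer is $a=1$ if $sQ>1$, and $a=0$ if $sQ<1$.

## 6 Discussion

The bridge penalty rewards the tone for replacing about $N/\log D$ noise frequencies by one, and this reward grows with depth. Training depends instead on which part of the network blows up first. Depth magnifies the head start of the frequencies that happen to begin large.

The discrepancy also shows in the margin. When the flow memorizes, its limit directions vanish at $d_*$, so their $\ell_{2/L}$ margin is below the optimum by a factor of at least $sQ$. Just under the threshold of Theorem 1, with $N\ge\log D$, this factor is $N^{L/2-1-o(1)}$.

Our thresholds are sharp up to constants that depend on $L$, except for a logarithmic gap in Theorem 3. The analysis does not cover arbitrarily small initialization, noise at the informative frequency, or multiple channels. The last case is particularly interesting, because averaging over channels should flatten the initial spectrum.

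# Appendix

Appendix A proves Lemma 5, Appendix B proves Theorem 6, Appendix C proves Theorem 4, and Appendix D proves Lemma 7. Appendix E states the standard results we use.

The noise system satisfies $u'=\nabla m$. With $\mu=\sum_nq_nm_n$, direct computation gives

$$m'=\|u'\|^2=\sum_dG_d|z_d|^2,\qquad \mu=\sum_d\operatorname{Re}(\bar z_db_d),\qquad \operatorname{Re}(\bar z_db_d)=\tfrac1L\langle u_d,u_d'\rangle.\tag{5}$$

Since $(\mu-m)/\theta$ is the entropy of $q$,

$$m\le\mu\le m+\theta\log N.\tag{6}$$

## A The Race: Proof of Lemma 5

**Gradient flow.** In training time, the integral of the squared speed is at most the initial loss, so the flow exists forever. The clock increases to $t_\infty=\min(T,S/s)$. Indeed, if it stopped earlier, the parameters would stay bounded, the loss would stay bounded below, and the clock would diverge.

Let $U=(u,u_*)$ and $\tilde m=m+s\operatorname{Re}b_*=-\theta\log\mathcal L$. Then $U'=\nabla\tilde m$, so for $t_0<t<t_\infty$,

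$$\tilde m(t)-\tilde m(t_0)\ge\frac{\|U(t)-U(t_0)\|^2}{t_\infty-t_0}.$$

Since $\|U\|\to\infty$ and $t_0$ is arbitrary, $\tilde m\to\infty$ and $\|U\|^2/\tilde m\to0$. In particular, $\mathcal L\to0$.

On a test example, $\theta y\langle x,\beta\rangle$ is normal with mean $s\operatorname{Re}b_*$ and variance $\frac12\sum_d|b_d|^2$. If $sT>S$, the mean tends to $+\infty$ and the variance stays bounded. If $sT<S$, the mean stays bounded, so $m\to\infty$ and the variance diverges.

**Gradient descent.** With step size $\eta$, the iteration is

$$U_{i+1}=U_i+\eta_i\nabla\tilde m(U_i),\qquad \eta_i=\eta\,\sigma^{L-2}e^{-\tilde m_i/\theta}.$$

Fix $0<\delta<|T-S/s|$. For small $\eta$, the iterates track the flow up to a step, which we renumber $0$, where the elapsed clock is below $t_\infty$ and $0<\|U_0\|^2/\tilde m_0<\delta$. Let

$$p_i=\|U_0\|+\sum_{0\le j<i}\|U_{j+1}-U_j\|,\qquad \Delta_i=p_{i+1}-p_i.$$

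As in (5) and (6), $\langle U,\nabla\tilde m\rangle\ge L\tilde m$. Hence $\|\nabla\tilde m(U_i)\|\ge3\tilde m_i/p_i$.

We claim that $\tilde m_i\ge\tilde m_0(p_i/p_0)^{5/2}$. If this holds at step $i$, then $\eta_i$ times any fixed polynomial in $p_i$ is $O(\eta)$, uniformly in $i$. The first two derivatives of $\tilde m$ grow polynomially. So $\Delta_i/p_i=O(\eta)$, and Taylor's formula gives

$$\tilde m_{i+1}\ge\tilde m_i+0.9\,\Delta_i\|\nabla\tilde m(U_i)\|\ge\tilde m_i(1+2.7\Delta_i/p_i)\ge\tilde m_i(p_{i+1}/p_i)^{5/2}.$$

This proves the claim. Comparing with an integral,

$$\sum_{i\ge0}\eta_i\le\sum_{i\ge0}\frac{p_i\Delta_i}{3\tilde m_i}\le\frac{p_0^2}{\tilde m_0}<\delta.$$

In particular, $\tilde m_i\to\infty$. The system with the later blow-up time follows an Euler scheme for its own equation in (3), with steps $O(\eta)$ and total time below $t_\infty+\delta$. It therefore stays bounded, and we conclude as before. ∎

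## B Time Needed to Memorize: Proof of Theorem 6

Let $\omega=(\log D)^{-(L-1)/2}$ for Gaussian initialization and $\omega=(\log D)^{-1/2}$ for flat initialization.

### B.1 Concentration

Put $W_d=1+\|u_d(0)\|$, $q^\circ=(1/N,\dots,1/N)$ and $H=2\max_n|m_n(0)|+\theta\log N$. W.h.p.,

$$\max_dW_d^{L-2}|X_d\cdot q^\circ|\le\frac{C}{\omega\sqrt N},\qquad\max_d(W_d+\|X_d\|)\le D^{o(1)},\qquad H\le D^{1-\varepsilon+o(1)}.\tag{7}$$

The first two bounds follow from Gaussian tails. The third follows from Chebyshev's inequality, since each $m_n(0)$ is centered with variance at most $CD$.

Also w.h.p., for all $v\in\mathbb R^N$ and $j=0,1,2$,

$$\sum_d\gamma_d|X_d\cdot v|^2\ge cD\|v\|^2,\qquad\sum_dW_d^{6L}|X_d\cdot v|^{2j}\le CD\|v\|^{2j}.\tag{8}$$

These bounds hold in expectation. Each sum is a polynomial in $v$ with at most $N^4=D^{o(1)}$ coefficients, and each coefficient is a sum of $M$ independent terms of bounded variance. By Chebyshev's inequality, all coefficients are w.h.p. within $D^{2/3}$ of their means, which proves (8).

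We work on these events. By (4), (5) and (8),

$$\|u'\|^2\ge cD\|q\|^2\ge cD/N,\qquad\|z\|\le C\|u'\|.\tag{9}$$

### B.2 The lower bound

We show that $q$ stays close to uniform until $t_1=c_1\omega\sqrt N$, for a small constant $c_1$.

There is a constant $c_0$ such that a frequency stays in the ball of radius $2W_d$ as long as its drive satisfies $\int|z|\le c_0W_d^{2-L}$. Let $u_d^\circ$ solve (3) with $q$ replaced by $q^\circ$, and let $G_d^\circ=\|F(u^\circ_d)\|^2$. Put $\tilde q=q-q^\circ$ and $\Delta(t)=\int_0^t\|\tilde q\|$.

Consider times $t<\min(t_1,T)$ with $\Delta(t)\le D^{-\varepsilon/4}$. By (7), for small $c_1$, the drives of both $u_d$ and $u_d^\circ$ satisfy the condition above for every $d$. Grönwall's inequality then gives

$$|G_d-G_d^\circ|\le CW_d^{2L-3}\|u_d-u_d^\circ\|\le CW_d^{3L}\int_0^t|X_d\cdot\tilde q|.\tag{10}$$

The function $\Psi=\frac1N\sum_nm_n-m$ is nonnegative, and $\Psi(0)\le H$. Its derivative is

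$$\Psi'=-\sum_dG_d|X_d\cdot\tilde q|^2-\sum_d(G_d-G_d^\circ)\operatorname{Re}\big(\overline{X_d\cdot\tilde q}\;X_d\cdot q^\circ\big)-\langle\tilde q,Y\rangle,$$

where $Y_n=\sum_dG_d^\circ\operatorname{Re}(\bar X_{dn}\,X_d\cdot q^\circ)$. By (8), the first term is at most $-cD\|\tilde q\|^2$. By (10), (8) and Hölder's inequality, the second is at most $CD\Delta\|\tilde q\|/\sqrt N$.

For the third, define $Y$ using only those $d$ with $t_1|X_d\cdot q^\circ|\le c_0W_d^{2-L}$. On our event, this omits nothing. The summands are independent across $d$, exchangeable in $n$, and have bounded second moments. Thus $\mathbb EY$ has equal entries and is orthogonal to $\tilde q$. By Markov's inequality, w.h.p. $\int_0^{t_1}\|Y-\mathbb EY\|^2\le D^{1+o(1)}$. Absorbing the cross terms gives

$$\Psi'\le-cD\|\tilde q\|^2+CD\Delta^2/N+C\|Y-\mathbb EY\|^2/D.$$

Integrating, and using $\Psi\ge0$,

$$\Delta(t)^2\le t\int_0^t\|\tilde q\|^2\le C\omega^2\Delta(t)^2+D^{-\varepsilon+o(1)}.$$

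So $\Delta\le D^{-\varepsilon/2+o(1)}$, and $\Delta$ never reaches $D^{-\varepsilon/4}$. The solution is bounded on $[0,\min(t_1,T))$, which proves $T\ge t_1$.

### B.3 The available energy

Define the energy and the length of the trajectory by

$$E(t)=\int_0^t\|u'\|^2=m(t)-m(0),\qquad V(t)=\int_0^t\|u'\|.$$

The next lemma is a form of Levine's concavity argument [15], related to the margin monotonicity of [2]. It holds for any solution of the noise system and any $L\ge3$.

**Lemma 8.** *Let $0<5t<T$ and $V_0\ge0$. If $E\le E(t)/6+(V+V_0)V'/L$ throughout $[t,5t]$, then $tE(t)\le V_0^2$.*

*Proof.* Assume $E(t)>0$ and put $p=V+V_0$. On $[t,5t]$ we have $E\le\frac25pp'$ and $E'=(p')^2$, so $E'/E\ge\frac52p'/p$. Hence

$$E\ge E(t)\big(p/p(t)\big)^{5/2},\qquad p'\ge\tfrac52E(t)\,p(t)^{-5/2}p^{3/2}.$$

Integrating $p^{-3/2}p'$ over $[t,5t]$ gives $tE(t)\le p(t)^2/5$. Since $V(t)^2\le tE(t)$, this forces $V(t)\le V_0$, and the claim follows. ∎

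Suppose $D^{-\varepsilon/2}\le t<T/5$. By (7) and (9), $E(t)\ge6H$. By (5) and (6), $E\le H+(V+\|u(0)\|)V'/L$. Lemma 8 and (8) give

$$tE(t)\le CD.\tag{11}$$

Since $E(t)\ge cDt/N$, we obtain $T\le C\sqrt N$. This completes the flat case. From here on, the initialization is Gaussian.

### B.4 Length and displacement of the driving path

Let $\alpha(t)=\int_0^tq$ and $\ell(t)=\int_0^t\|q\|$. By (9),

$$t/\sqrt N\le\|\alpha(t)\|\le\ell(t),\qquad\ell(t)^2\le CtE(t)/D.\tag{12}$$

**Lemma 9.** *If $D^{-\varepsilon/2}\le t<T/5$, then $\ell(t)^2\le C\|\alpha(5t)\|\,\ell(5t)$.*

*Proof.* Write $A=\|\alpha(5t)\|$ and $\ell=\ell(5t)$. Cut $[0,5t]$ into $n_0=\lceil\ell/A\rceil$ intervals $I_i$ with equal $\int_{I_i}\|q\|$. The increments $\alpha_i=\int_{I_i}q$ have nonnegative entries, so $\sum_i\|\alpha_i\|^2\le A^2$. Define

$$f_d=\sum_i|X_d\cdot\alpha_i|+\Big(\sum_i\Big(\int_{I_i}|z_d|\Big)^2\Big)^{1/2}.$$

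By Minkowski's inequality and (8),

$$\Big(\sum_dW_d^{6L}f_d^2\Big)^{1/2}\le C\sqrt D\,\big(\sqrt{n_0}\,A+\ell/\sqrt{n_0}\big)\le C\sqrt{DA\ell}.\tag{13}$$

Call $d$ *quiet* if $W_d^{2L}f_d\le c_2$, for a small constant $c_2$, and *loud* otherwise. While $\|u_d-u_d(0)\|\le1$, the increment of $u_d$ over an interval $I_i$ starting at $a_i$ is

$$F(u_d(a_i))\,X_d\cdot\alpha_i+O\Big(W_d^{2L-3}\Big(\int_{I_i}|z_d|\Big)^2\Big).$$

Its increment over part of $I_i$ is $O(W_d^{L-1}\int_{I_i}|z_d|)$. For quiet $d$, these increments add up to at most $CW_d^{2L}f_d\le1/2$, so the estimate holds on all of $[0,5t]$. Consequently,

$$|b_d-b_d(0)|\le CW_d^{3L}f_d\quad\text{for quiet }d.$$

Directly from the definition,

$$|b_d(0)|+\|u_d(0)\|\le CW_d^{3L}f_d\quad\text{for loud }d.$$

By (5),

$$\mu=\sum_nq_nm_n(0)+\sum_{\rm quiet}\operatorname{Re}\big(\bar z_d(b_d-b_d(0))\big)+\sum_{\rm loud}\Big(\tfrac1L\langle u_d,u_d'\rangle-\operatorname{Re}(\bar z_db_d(0))\Big).$$

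Apply Cauchy–Schwarz, together with (13), (9) and $\|u-u(0)\|\le V$. This gives

$$E\le\mu-m(0)\le H+(V+V_0)V'/L\quad\text{on }[0,5t],\qquad V_0=C\sqrt{DA\ell}.$$

Lemma 8 and (12) finish the proof. ∎

### B.5 The required energy

The first lemma finds a disc of initial values from which one frequency comes close to blowing up. It needs the drive to be nearly constant only in an averaged sense.

**Lemma 10.** *Let $k=L/(L-2)\in(1,3]$. There is $\nu>0$, depending only on $L$, such that the following holds for all sufficiently small $\rho>0$. Let $\tilde g$ be $C^1$ on $[1/16,\infty)$, with*

$$\Big|\frac{\tilde g(x)}{kx^{1+1/k}}-1\Big|\le\nu^2,\qquad|\tilde g'(x)|\le(1+\nu^2)(k+1)x^{1/k}.\tag{14}$$

*Let $\tau_*\in[1/2,1]$, and let $\zeta$ be a bounded measurable complex function with*

$$\int_\tau^{\tau_*}|\zeta-1|\le\nu^2(\tau_*-\tau)\quad\text{for all }\tau\in[0,\tau_*].\tag{15}$$

*Put $\psi(\tau)=\tau_*-\tau+\rho$ and $\varphi=\psi^{-k}$. Then there is $b_0\in\mathbb C$ with $1/9\le|b_0|\le9$ such that, whenever*

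$$|b(0)-b_0|\le\rho^{1+1/(2L)},\qquad|\tilde\zeta|\le1/\rho,\qquad\sup_\tau\Big|\int_0^\tau(\tilde\zeta-\zeta)\Big|\le\rho^8,$$

*the solution of $b'=\tilde g(|b|)\tilde\zeta$ satisfies $|b-\varphi|\le\varphi/10$ on $[0,\tau_*]$.*

*Proof.* Let $f\ge0$ be nondecreasing on $[0,\tau]$, and extend it by the constant $f(\tau)$ up to $\tau_*$. Applying (15) to its superlevel sets gives

$$\int_0^\tau f\,|\zeta-1|\le\nu^2\Big(\int_0^\tau f+\psi(\tau)f(\tau)\Big).\tag{16}$$

*Step 1: a reference solution.* Let $\mathcal K$ be the closed convex set of continuous paths on $[0,\tau_*]$ with $|b-\varphi|\le\nu\varphi$. Map $b\in\mathcal K$ to $x+iy$, where

$$x(\tau)^{-1/k}=\rho+\int_\tau^{\tau_*}\frac{\tilde g(|b|)}{k(\operatorname{Re}b)^{1+1/k}}\operatorname{Re}\zeta,\qquad y(\tau)=\int_0^\tau\tilde g(|b|)\operatorname{Im}\zeta.$$

On $\mathcal K$ we have $|b|/\operatorname{Re}b=1+O(\nu^2)$. So (14) and (15) give $x=(1+O(\nu^2))\varphi$. Inequality (16) with $f=\psi^{-k-1}$ gives $|y|\le C\nu^2\varphi$.

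For small $\nu\le1/20$, this continuous map sends $\mathcal K$ into an equicontinuous subset of $\mathcal K$. By Schauder's theorem it has a fixed point $b^\circ$. Differentiating shows that $(b^\circ)'=\tilde g(|b^\circ|)\zeta$. Take $b_0=b^\circ(0)$, and note that $1/8\le\varphi(0)\le8$.

*Step 2: stability.* Work up to the first time at which $|b-b^\circ|=\nu\varphi$. We have

$$b(\tau)-b^\circ(\tau)=b(0)-b_0+\int_0^\tau\tilde g(|b|)(\tilde\zeta-\zeta)+\int_0^\tau\big(\tilde g(|b|)-\tilde g(|b^\circ|)\big)\zeta.$$

Here $\tilde g(|b|)\le C\rho^{-4}$, and its time derivative is $O(\rho^{-6})$. Integration by parts bounds the first integral by $C\rho^2$.

On the disc $|b-\varphi|\le2\nu\varphi$, the map $b\mapsto\tilde g(|b|)$ has Lipschitz constant at most $(k+1)(1+C\nu)/\psi$. By (16),

$$\int_0^\tau|\zeta|/\psi\le(1+\nu^2)\log(2/\psi(\tau))+1.$$

Grönwall's inequality now gives

$$|b-b^\circ|\le C\rho^{1+1/(2L)}\psi^{-k-1-C\nu}\le C\rho^{1/(2L)-C\nu}\varphi.$$

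Choose $\nu$ so that the exponent of $\rho$ is positive. For small $\rho$, the right side is below $\nu\varphi$, so the estimate holds up to $\tau_*$. ∎

We next sum over frequencies, uniformly over driving paths. Let $J=(\log D)^{1/4}$. Let $\mathcal A$ be the class of $(\log D)$-Lipschitz paths $\alpha:[0,1]\to\mathbb R^N$ with $\alpha(0)=0$ for which some unit vector $v\in\mathbb R^N$ and some $A\in[C_0\omega,\log D]$ satisfy

$$\int_0^1|\langle\alpha',v\rangle-A|\le A/J,\qquad\int_0^1\|\alpha'\|\le JA.\tag{17}$$

**Lemma 11.** *If $C_0$ is large enough, the following holds w.h.p. For every $\alpha\in\mathcal A$ such that all solutions of $u_d'=F(u_d)\,X_d\cdot\alpha'$ exist on $[0,1]$,*

$$\sum_d\int_0^1\|u_d'\|^2\ge D^{1+1/(40L)}.$$

*Proof.* Set

$$\rho=D^{-1/20},\qquad \kappa=\frac1{300L^2},\qquad \Lambda=\sqrt{\kappa\log D},\qquad R=\frac{\rho^{-1/(L-2)}}{\log^2D}.$$

Fix a deterministic $\alpha\in\mathcal A$. Call $\tau_*\in[1/2,1]$ *fast* for $d$ if the following holds for every $(\log D)$-Lipschitz path $\tilde\alpha$ with $\tilde\alpha(0)=0$ and $\sup\|\tilde\alpha-\alpha\|\le\rho^9$: the solution driven by $X_d\cdot\tilde\alpha'$ exists up to $\tau_*$ and satisfies

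$$\|u_d(\tau_*)-u_d(\tau_*-\rho)\|>R.$$

These paths form a compact set, so the condition is open in $(\tau_*,X_d,u_d(0))$. Let $Z_d\in[0,1]$ be the measure of the set of fast times. The $Z_d$ are independent and identically distributed.

*Step 1: aligned data.* Write $X_d=\chi v+X^\perp$, where $\chi=X_d\cdot v$ is independent of $X^\perp$. By the Gaussian density and Markov's inequality, with probability at least $D^{-\kappa-o(1)}$,

$$|\chi-\Lambda|\le1,\qquad\int_0^1|X^\perp\cdot\alpha'|\le4JA,\qquad\|X^\perp\|\le2\sqrt N.$$

On this event, (17) shows that $\zeta=X_d\cdot\alpha'/(\Lambda A)$ satisfies

$$\int_0^1|\zeta-1|\le1/J+5J/\Lambda=o(1).$$

By the maximal inequality, (15) holds for a set of $\tau_*\in[1/2,1]$ of measure at least $1/4$. Also $\|X_d\|/(\Lambda A)\le D^{o(1)}$. Hence every $\tilde\zeta=X_d\cdot\tilde\alpha'/(\Lambda A)$ meets the conditions of Lemma 10.

*Step 2: favorable initialization.* Let $r=((L-2)\Lambda A)^{-1/(L-2)}$. For large $C_0$,

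$$c(\log D)^{-3}\le r^2\le\kappa\log D.$$

With probability $D^{-o(1)}$, all gaps of $u_d$ are at most $r^2/\log D$. Condition on such gaps. The rescaled coefficient $b=b_d/r^L$ obeys $b'=\tilde g(|b|)\tilde\zeta$, with $\tilde g(x)=\Lambda Ar^{-L}g(r^Lx)$. For $x\ge1/16$, all gaps are $o(h)$. The formulas $g=P'(h)$ and $g'=2\sqrt{P(h)}\,P''(h)/P'(h)$ then give (14).

For each $\tau_*$ satisfying (15), Lemma 10 provides a disc of values of $b_d(0)$, of radius $r^L\rho^{1+1/(2L)}$, from which

$$|b(\tau_*)|\ge0.9\rho^{-k},\qquad|b(\tau_*-\rho)|\le0.55\rho^{-k}.$$

The smallest modulus among the entries of $u_d$ is $\sqrt h=(1+o(1))r|b|^{1/L}$. Between these two times it changes by at least $cr\rho^{-1/(L-2)}>R$. So $\tau_*$ is fast.

Given the gaps, $b_d(0)$ has planar density $Le^{-Lh}/(\pi P'(h))$. On the disc, $h\le5r^2$, so this density is at least $D^{-5L\kappa-o(1)}$. By Fubini's theorem, uniformly over $\alpha\in\mathcal A$,

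$$\mathbb EZ_d\ge D^{-6L\kappa}\rho^{2+1/L}=D^{-1/(50L)}\rho^{2+1/L}.$$

*Step 3: all paths at once.* Rounding path values on a time grid of mesh $\rho^9/(8\log D)$ shows that $\mathcal A$ contains a $\rho^9$-net for the supremum norm of size at most

$$\exp(\rho^{-9}D^{o(1)})\le e^{\sqrt D}.$$

Since $M\,\mathbb EZ_d\ge D^{3/4}$, the Chernoff bound shows that w.h.p. $\sum_dZ_d\ge\frac12M\,\mathbb EZ_d$ at every point of the net.

Given any path in $\mathcal A$, use the fast times of a nearest net point. Each fast time has $\int_{\tau_*-\rho}^{\tau_*}\|u_d'\|^2\ge R^2/\rho$. Integrating over fast times gives $\int_0^1\|u_d'\|^2\ge Z_dR^2/\rho^2$. The sum over $d$ is therefore at least

$$D^{1-1/(50L)-o(1)}\rho^{1/L-2/(L-2)}\ge D^{1-1/(50L)+1/(20L)-o(1)}\ge D^{1+1/(40L)}.\qquad∎$$

### B.6 The upper bound

Suppose that $T>6\cdot5^{4L}C_0\,\omega\sqrt N$. Consider the times $t_j=T/(6\cdot5^j)$ for $0\le j\le4L$. By (11) and (12),

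$$C_0\omega\le\|\alpha(t_j)\|\le\ell(t_j)\le C,\qquad E(t_j)\le D^{1+o(1)}.\tag{18}$$

Some $j$ satisfies $\ell(t_j)\le J\|\alpha(t_j)\|$. Otherwise, Lemma 9 would give $\ell(t_{j+1})\le CJ^{-1/2}\ell(t_j)$ for every $j<4L$. Then $\ell(t_{4L})\le C(\log D)^{-L/2}=o(\omega)$, contrary to (18).

For such a $j$, put

$$v=\frac{\alpha(t_j)}{\|\alpha(t_j)\|},\qquad A=\|\alpha(t_j)\|+\frac{\ell(t_j)}{J^2}\in[C_0\omega,C].$$

Since $\langle q,v\rangle\ge0$, we can reparameterize $[0,t_j]$ by $\tau\in[0,1]$, with

$$\frac{d\tau}{dt}=\frac{\langle q,v\rangle+\|q\|/J^2}{A}\ge D^{-o(1)}.$$

In the new parameter, $\langle\alpha',v\rangle+\|\alpha'\|/J^2=A$. This gives (17) and $\|\alpha'\|\le J^2A\le\log D$, so the path belongs to $\mathcal A$. Lemma 11 yields

$$E(t_j)=\int_0^1\Big\|\frac{du}{d\tau}\Big\|^2\frac{d\tau}{dt}\,d\tau\ge D^{1+1/(40L)-o(1)},$$

which contradicts (18). Theorem 6 follows. ∎

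## C Very Deep Networks: Proof of Theorem 4

**A deterministic bound.** Suppose that $m'\ge\lambda>0$ at all times, and put

$$B=\|u(0)\|/\sqrt\lambda+2\theta\log N/\lambda.$$

Since $m\to\infty$ as $t\uparrow T$, there is a first time $t_0<T$ with $m\ge0$. Before $t_0$, (6) gives $\mu(t)\le\theta\log N-\lambda(t_0-t)$. As $(\|u\|^2)'=2L\mu$,

$$0\le\|u(t_0)\|^2\le\|u(0)\|^2+2L\theta t_0\log N-L\lambda t_0^2.$$

Thus $t_0\le B$ and $\|u(t_0)\|^2\le L\lambda B^2$.

Restart the clock at $t_0$. The new energy is at most $\mu$, so Lemma 8 applies with $V_0=\|u(t_0)\|$. It gives $\lambda t^2\le L\lambda B^2$ whenever $5t<T-t_0$. Hence

$$T\le6\sqrt L\,B.\tag{19}$$

**The noise.** The logarithm of a unit exponential has finite variance and mean $-c_E$, where $c_E<\log2$ is Euler's constant. Put $\Gamma=e^{-c_EL/2}$. Since $\sigma^2\ge2$, we have $\theta\le\Gamma$.

Fix $x>0$. By the central limit theorem, each $\gamma_d$ exceeds $\Gamma^2e^{x\sqrt L}$ with probability bounded away from zero. So w.h.p. a set $I$ of $\Omega(D)$ frequencies does so. This set is independent of the data, and $|I|/N\to\infty$. The Gaussian singular value bound gives, w.h.p.,

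$$\sum_{d\in I}|X_d\cdot q|^2\ge\frac{|I|}{2N}\ge1\quad\text{for every probability vector }q.$$

We may therefore take $\lambda=\Gamma^2e^{x\sqrt L}$. Since $\|u(0)\|^2\le DL$ w.h.p., (19) gives

$$T\le18L\sqrt D\;\Gamma^{-1}e^{-x\sqrt L/2}.$$

**The tone.** Let $h_0$ be the initial value of $h$ at $d_*$. Since $g$ is increasing and $P'(h)\le LP(h)/h$,

$$S\ge\frac{|b_*(0)|}{g(2|b_*(0)|)}\ge\frac{h_0}{4L|b_*(0)|}.$$

With probability at least $1-1/L-O(x^{-2})$, we have $h_0\ge L^{-2}$ and $|b_*(0)|\le\Gamma e^{x\sqrt L/4}$. The second bound is Chebyshev's inequality for $\log|b_*(0)|$. On these events,

$$sT/S\le72\,sL^4\sqrt D\,e^{-x\sqrt L/4}.$$

Because $\sqrt L\ge\log D$, this tends to zero for every large fixed $x$. Let $x\to\infty$ and apply Lemma 5. ∎

## D The Cost of Fitting Noise: Proof of Lemma 7

Let $p=2/L$, so that $1/p-1/2=(L-1)/2$.

**Lower bound.** Let $b$ be feasible. Averaging the constraints gives $1\le\|b\|_1\max_d|X_d\cdot q^\circ|$. Hence w.h.p. $\|b\|_p\ge\|b\|_1\ge c\sqrt K$, which suffices when $K<50$.

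Otherwise let $k=\lfloor K/50\rfloor$. Two facts hold w.h.p. for all $k$-sparse $a\in\mathbb C^M$.

1. *At least $N/4$ of the margins $m_n(a)$ are nonpositive.* By Sauer's lemma, such predictors label the noise vectors in at most $M^k(N+1)^{2k}\le e^{3N/50}$ ways. The true labels are independent of the noise. By Hoeffding's inequality, a given labeling agrees with more than $3N/4$ of them with probability at most $e^{-N/8}$.
2. *$\|(m_n(a))_n\|\le C\sqrt N\|a\|$.* This follows from the Gaussian singular value bound and a union bound over supports.

Sort the entries of $b$ by decreasing modulus into blocks $b^{(1)},b^{(2)},\dots$ of size $k$. Then $\|b^{(j+1)}\|\le k^{1/2-1/p}\|b^{(j)}\|_p$, and $\sum_j\|b^{(j)}\|_p\le\|b\|_p$ because $p\le1$. By the first fact, the blocks after the first must supply margin at least one on $N/4$ examples. By the second,

$$\tfrac12\sqrt N\le C\sqrt N\sum_{j\ge2}\|b^{(j)}\|\le C\sqrt N\,k^{-(L-1)/2}\|b\|_p.$$

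**Upper bound.** Start from $b=0$ and track the residual $r_n=(2-m_n(b))_+$. At each step, inspect $\lfloor\sqrt D\rfloor$ fresh frequencies and choose the one that maximizes $\operatorname{Re}(X_d\cdot r)$. Given the past, this maximum is at least $c\|r\|\sqrt{\log D}$ with probability at least $1-1/D$. Also, w.h.p. all $\|X_d\|^2\le CN$, because $N\ge\log D$.

Give the chosen frequency the coefficient $b_d=c_3\|r\|\sqrt{\log D}/N$, for a small constant $c_3$. The new residual satisfies

$$\|r_{\rm new}\|^2\le\|r-b_d\operatorname{Re}X_d\|^2\le(1-c/K)\|r\|^2.$$

After $O(K\log N)=D^{o(1)}$ steps we have $\|r\|\le1$, so $b$ is feasible. The $j$-th coefficient is at most $CK^{-1/2}e^{-cj/K}$. Summing gives $\|b\|_p^p\le CK^{1-p/2}$, as required. ∎

## E Background Results

- **Gaussian singular values** [16, Theorem II.13]. Let an $a\times b$ matrix, with $a\ge b$, have independent standard real Gaussian entries. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt b+x$ of $\sqrt a$.
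- **One-sided maximal inequality.** For integrable $f\ge0$ on $[0,1]$ and $a>0$, the set of $\tau_*$ such that $\int_\tau^{\tau_*}f>a(\tau_*-\tau)$ for some $\tau<\tau_*$ has measure at most $a^{-1}\int_0^1f$.
- **Schauder's theorem.** A continuous map from a nonempty closed convex subset of a Banach space into a relatively compact subset of that set has a fixed point.
- **Chernoff bound.** A sum of independent $[0,1]$-valued variables with total mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.
- **Sauer's lemma.** Homogeneous halfspaces in $\mathbb R^j$ label $N$ points in at most $(N+1)^j$ ways.
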